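# SOD Escape Without Tensors: A Short Proof of the Escape Theorem for Matrix Sensing, and Its Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

Spurious local minima are a main obstacle to solving low-rank matrix sensing by local search. Shen et al. [1] proposed to leave them by simulating gradient descent in a lifted tensor space. Their main theorem states that two closed-form points lower the objective whenever the distance from the local minimum to the ground truth lies in a prescribed window. We prove this theorem, as formally stated, from two inequalities in the original matrix space. The proof shows that **no local minimum lies in the window**, so the theorem holds vacuously. Their single-step theorem follows in a few more lines. We then ask how much content can be restored. The informal version of the main theorem, which omits the window, is false. In rank one, however, if the restricted isometry constant satisfies $\delta_3\le 3/5$, their $\beta$-type point at a specific scale lowers the objective from every spurious local minimum. Such minima exist in this range.

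## 1 Introduction

Gradient descent on a non-convex objective may stop at a local minimum that is not global. Over-parameterization can remove such points, but it enlarges the search space. The Simulated Oracle Direction (SOD) mechanism of [1] aims to keep this benefit at low cost. It follows a truncated gradient trajectory in a tensor space in closed form and maps the dominant component back to a matrix.

The main guarantee for SOD is the multi-step escape theorem [1, Theorem 5.6]. The argument given there splits a tensor gradient into eighteen terms, solves a recursion for three coefficients, bounds truncation errors, and compares the resulting components.

Our approach starts from the hypotheses. Local minimality limits how negative an eigenvalue of the gradient matrix can be, while a large distance from the ground truth forces a very negative eigenvalue. With exact constants, the two requirements are incompatible throughout the window of the theorem.

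Section 2 reviews earlier work and Section 3 summarizes the results. Sections 4 and 5 treat the single-step and multi-step theorems. **The whole proof of the main theorem is Proposition 4.1 and the two sentences after Theorem 5.1.** Section 6 gives exact examples, and Section 7 concludes.

### 1.1 Problem Setup and Preliminaries

**Problem Setup.** Let $M^\star\succeq0$ be an $n\times n$ matrix of rank $r\ge1$, and let $\mathcal A(M)=(\langle A_i,M\rangle)_{i=1}^m$ with symmetric $A_i$. The factorized sensing problem is

$$
\min_{X\in\mathbb R^{n\times r_{\rm search}}} h(X):=\tfrac12\|\mathcal A(XX^\top-M^\star)\|^2. \tag{P1}
$$

All norms are Euclidean or Frobenius norms.

**Definition 1.1 (RIP).** The operator $\mathcal A$ has the restricted isometry property of order $p$, with constant $\delta=\delta_p\in[0,1)$, if every symmetric $M$ of rank at most $p$ satisfies

$$
(1-\delta)\|M\|^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|^2 .
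$$

We assume RIP of order $p\ge r+r_{\rm search}$. The order is left implicit in [1]. This is the order needed to apply RIP to $XX^\top-M^\star$, as the distance bounds there do, and it is the order stated in [4].

### 1.2 Notation

For a stationary point $\hat X$ of $h$, put

$$
\hat M=\hat X\hat X^\top,\qquad \Delta=\hat M-M^\star,\qquad G=\mathcal A^*\mathcal A(\Delta),\qquad L=1+\delta .
$$

Stationarity means $G\hat X=0$. Hence $\langle G,\hat M\rangle=0$, and expanding the square gives

$$
h(X)-h(\hat X)=\langle G,XX^\top\rangle+\tfrac12\|\mathcal A(XX^\top-\hat M)\|^2 . \tag{1}
$$

As in [1], $\lambda_n$ is the least eigenvalue of $G$, with unit eigenvector $u_n$. The least nonzero singular value of $\hat X$ is $\sigma_r$, with unit singular vectors satisfying $\hat Xq_r=\sigma_rv_r$.

A local minimum is *spurious* if $h(\hat X)>0$. In that case $0<2h(\hat X)=-\langle G,M^\star\rangle$, so $\lambda_n<0$. Also $\hat X\neq0$, since otherwise (1) gives descent along $u_n$. Finally, $Gv_r=0$ implies $u_n\perp v_r$. We write

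$$
P=u_nv_r^\top+v_ru_n^\top,\qquad Q=u_nu_n^\top,\qquad E=\mathcal A^*\mathcal A(P),
$$

so that $\|P\|^2=2$, $\|Q\|^2=1$ and $\langle P,Q\rangle=0$. The two radii of [1] are

$$
r_2=2\,\frac{1+\delta}{1-\delta}\,\sigma_r^2\operatorname{Tr}(M^\star),\qquad r_1=\Big(1-\frac1{L^2m}\Big)r_2 .
$$

## 2 Background and Related Work

### 2.1 The Location of Spurious Solutions

In rank one, $\delta_2<1/2$ excludes spurious local minima, and the constant is sharp [8, 9]. For arbitrary $\delta$, Ma, Chen, Lavaei and Sojoudi [4, Theorem 1] show that a stationary point with $\|\Delta\|^2>r_2$ is a strict saddle. This is the closest earlier result, and Proposition 4.1 follows its strategy. Their derivation discards a nonnegative term equal to $h(\hat X)$. Keeping that term gains a factor of two, which is exactly the width of the window in [1].

Neither of our two inequalities is new by itself. The bound $-\lambda_n\le L\sigma_r^2$ appears in various forms in [5, 6, 7], and [1] quotes it. Versions of both inequalities occur among the necessary conditions of Zhang, Bi and Lavaei [6, Theorem 5]. Our contribution is the observation that together they settle the theorems of [1]. We know of no earlier treatment of those theorems other than [1].

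### 2.2 Tensor Lifting and Replacement Steps

Tensor lifting for (P1) was developed in [2, 3]. The lower edge of the window comes from [2, Theorem 5.4], and the escape points below are those of [1].

In rank one, the $\beta$-type point replaces the current direction by an extreme eigenvector of the gradient. Steps of this kind are used by Shalev-Shwartz, Gonen and Shamir [11] and by Axiotis and Sviridenko [10], whose guarantees allow a search rank above the true rank.

## 3 Main Results

### 3.1 Single-step SOD Escape

The single-step rule moves to $\hat X+\hat\rho\,u_nq_r^\top$. It is triggered when the Escape Feasibility Score

$$
\mathrm{EFS}=\frac{-\lambda_n}{L\sigma_r^2}+\frac{\langle E,Q\rangle^2}{2L^2}
$$

exceeds one.

**Theorem 3.1 (Single-step escape, informal).** *The single-step theorem [1, Theorem 4.6] holds. Its trigger $\mathrm{EFS}>1$ never occurs at a spurious local minimum.*

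### 3.2 Multi-step SOD Escape

Fix an odd $l\ge3$ and $\rho,\eta\in(0,1)$. Set

$$
g=1-\eta\lambda_n^l,\qquad \omega=\frac{\|\hat X\|^l}{\rho},\qquad \xi=\frac{2^{l-1}(-\lambda_n)^l}{\sigma_r^l\|E\hat X\|^l}.
$$

The two escape points and their ranges of simulated time $t$ are

$$
\check X_\beta=(\rho g^t)^{1/l}u_nq_r^\top,\qquad U_\beta=\big(\log_g\omega,\ -\log_g(1-\xi)\big),
$$

$$
\check X_\gamma=-\frac{\sigma_r}{2}\Big(2\eta\rho\sum_{j=0}^{t-1}g^j\Big)^{1/l}E\hat X,\qquad U_\gamma=\big(\max\{\log_g(1+\omega\xi),\,-\log_g(1-\xi)\},\ \infty\big).
$$

The formal theorem of [1] assumes that the local minimum lies in the window

$$
r_2/2\le\|\hat X\hat X^\top-M^\star\|^2\le r_2 . \tag{W}
$$

**Theorem 3.2 (Multi-step escape, informal).** *The multi-step theorem [1, Theorem 5.6] holds for all ranks and all $\delta<1$, because no local minimum satisfies (W). Without (W), its conclusion is false in general. If $r=r_{\rm search}=1$ and $\delta_3\le3/5$, the $\beta$-type point at $t=\log_g\omega$ lowers $h$ from every spurious local minimum.*

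## 4 Single-step SOD Escape (Special Case)

Both propositions of this section come from evaluating $h$ along the oracle direction $u_nq_r^\top$.

### 4.1 A Distance Bound from One Step

**Proposition 4.1 (Distance bound).** *Every local minimum $\hat X$ of (P1) satisfies $\|\Delta\|^2<r_2/2$.*

*Proof.* If $h(\hat X)=0$, then $\Delta=0$ by RIP and the claim is clear. Assume that $\hat X$ is spurious.

**Local minimality.** For $X=\hat X+\tau u_nq_r^\top$ we have $XX^\top=\hat M+\tau\sigma_rP+\tau^2Q$. By (1),

$$
h(X)-h(\hat X)=\tau^2\Big[\lambda_n+\tfrac12\|\mathcal A(\sigma_rP+\tau Q)\|^2\Big].
$$

This is nonnegative for small $\tau$. Dividing by $\tau^2$ and letting $\tau\to0$ gives

$$
-\lambda_n\le\tfrac12\sigma_r^2\|\mathcal A(P)\|^2\le(1+\delta)\sigma_r^2 . \tag{2}
$$

**Stationarity.** Since $\langle G,\hat M\rangle=0$, $G\succeq\lambda_nI$ and $M^\star\succeq0$,

$$
(1-\delta)\|\Delta\|^2\le\|\mathcal A(\Delta)\|^2=\langle G,\Delta\rangle=-\langle G,M^\star\rangle\le-\lambda_n\operatorname{Tr}(M^\star). \tag{3}
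$$

Together, (2) and (3) give $\|\Delta\|^2\le r_2/2$.

**Strictness.** Suppose equality holds, so that both inequalities in (3) are tight. By the second, the positive semidefinite matrices $G-\lambda_nI$ and $M^\star$ have inner product zero, so their product is zero. Thus $\lambda_n\hat MM^\star=\hat MGM^\star=0$, and $\langle\Delta,\hat M\rangle=\|\hat M\|^2$. By the first, the function

$$
\varphi(\tau)=\|\mathcal A(\Delta+\tau\hat M)\|^2-(1-\delta)\|\Delta+\tau\hat M\|^2
$$

vanishes at $0$. RIP makes it nonnegative, so $\varphi'(0)=0$. But $\varphi'(0)=-2(1-\delta)\|\hat M\|^2<0$, a contradiction. ∎

**Remark 4.2.** Only the first- and second-order necessary conditions were used. The bound therefore holds at every second-order critical point, and every stationary point in (W) is already a strict saddle of $h$.

### 4.2 The Escape Feasibility Score

**Proposition 4.3 (Score bound).** *Every spurious local minimum satisfies $\mathrm{EFS}\le1$.*

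*Proof.* Matrices in $\operatorname{span}\{P,Q\}$ have rank at most two. On this span, RIP makes the form

$$
B(M,N)=L\langle M,N\rangle-\langle\mathcal A(M),\mathcal A(N)\rangle
$$

positive semidefinite. Cauchy–Schwarz and the first inequality in (2) give

$$
\langle E,Q\rangle^2=B(P,Q)^2\le B(P,P)\,B(Q,Q)\le\big(2L+2\lambda_n/\sigma_r^2\big)L .
$$

Divide by $2L^2$. ∎

### 4.3 Formal Single-step Theorem

**Theorem 4.4 (Single-step escape; [1, Theorem 4.6]).** *Let $\hat X$ be a spurious local minimum. If $\mathrm{EFS}>1$, then $\hat X+\hat\rho\,u_nq_r^\top$ is a valid escape point, with a lower value of $h$, whenever*

$$
\big|\hat\rho+\sigma_r\langle E,Q\rangle/L\big|<\sigma_r\sqrt{2(\mathrm{EFS}-1)} .
$$

*For Gaussian sensing matrices, the event $\mathrm{EFS}>1$ has the following probabilities.*

- **Case 1.** *It has probability $1$ if $\|\Delta\|^2\ge r_2$.*
- **Case 2.** *It has probability $0$ if $\|\Delta\|^2<r_1$.*
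- **Case 3.** *It has probability at least $(1-\theta)^2\frac{m}{3(m+2)}$ if $\|\Delta\|^2=\theta r_1+(1-\theta)r_2$ with $\theta\in(0,1]$.*

*Proof.* We argue for each operator satisfying RIP, so the distribution plays no role. By Proposition 4.3, $\mathrm{EFS}>1$ never occurs. This gives the first assertion and Case 2.

By RIP, $\mathcal A$ is injective on $\operatorname{span}\{P,Q,v_rv_r^\top\}$. Hence $m\ge3$ and $r_1\ge\frac23r_2$. By Proposition 4.1, Cases 1 and 3 do not occur. ∎

## 5 Multi-step SOD Escape (General Case)

### 5.1 Formal Multi-step Theorem

The statement in [1] also imposes a lower bound on $l$ and upper bounds on $\rho$ and $\eta$. We do not need those hypotheses.

**Theorem 5.1 (Multi-step escape; [1, Theorem 5.6]).** *Let $\hat X$ be a local minimum of (P1) satisfying (W). Let $l\ge3$ be odd and let $\rho,\eta\in(0,1)$.*

- **Case 1.** *If $\rho>\rho_{\min}:=\|\hat X\|^l(1-\xi)$ and $t\in U_\beta$, then $h(\check X_\beta)<h(\hat X)$.*
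- **Case 2.** *If $t\in U_\gamma$, then $h(\check X_\gamma)<h(\hat X)$.*

*Proof.* Condition (W) requires $\|\Delta\|^2\ge r_2/2$, whereas Proposition 4.1 gives $\|\Delta\|^2<r_2/2$. No $\hat X$ satisfies the hypotheses, so both implications hold. ∎

### 5.2 Limitations and a Non-vacuous Guarantee

There are two natural ways to give Theorem 5.1 content. One is to drop (W), as the informal statement [1, Theorem 3.2] does. The other is to keep (W) and allow any stationary point. Neither yields a descent guarantee.

**Proposition 5.2 (Failure of both relaxations).**

1. *There is an RIP instance with a strict spurious local minimum $\hat X$ such that $h\ge h(\hat X)$ on all of $\operatorname{span}\{\hat X,u_nq_r^\top,E\hat X\}$. For fixed $\rho,\eta$ and all large odd $l$, both $U_\beta$ and $U_\gamma$ contain positive integers.*
2. *There is an RIP instance with a stationary point $\hat X$ in (W) such that no multiple of $u_nq_r^\top$ or of $E\hat X$ has a lower value of $h$.*

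The proof is in Sections 6.1 and 6.2. Part 1 refutes [1, Theorem 3.2]. It also shows that dominance of one tensor component, which is what $t\in U_\beta$ or $t\in U_\gamma$ expresses, does not imply descent of $h$.

A positive result is available if (W) is replaced by a bound on $\delta$.

**Theorem 5.3 (Rank-one escape).** *Let $r=r_{\rm search}=1$, and let $\mathcal A$ satisfy RIP of order $3$ with $\delta_3\le3/5$. Every spurious local minimum $\hat x$ satisfies*

$$
h\big(\|\hat x\|\,u_n\big)<h(\hat x).
$$

The proof is in Appendix A. It shows that the ground truth has a large component along $u_n$, and then applies Cauchy–Schwarz. Section 6.3 shows that the hypotheses can be met.

**Remark 5.4.** The point $\|\hat x\|u_n$ is $\check X_\beta$ at $t=\log_g\omega$. Suppose $\rho<\|\hat x\|^l$, so that this time is positive. Rounding it up to an integer multiplies the point by a factor between $1$ and $g^{1/l}$. By continuity, descent persists for all sufficiently small $\eta$.

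## 6 Three Exact Case Studies

Let $W$ be a diagonal matrix with $\|W\|<1$. Put $\delta=\|W\|^2/(2-\|W\|^2)$ and $L=1+\delta$. A positive definite quadratic form is a sum of squares of linear forms, so there is a sensing operator with

$$
\|\mathcal A(M)\|^2=L\big(\|M\|^2-\langle W,M\rangle^2\big),\qquad \mathcal A^*\mathcal A(M)=L\big(M-\langle W,M\rangle W\big)
$$

for all symmetric $M$. Since $L(1-\|W\|^2)=1-\delta$, it satisfies RIP of every order with constant $\delta$. This family extends the example of [8], which is the case $W=\operatorname{diag}(1,-1)/\sqrt3$.

In rank one, (1) shows that the quadratic term of $h(\hat x+y)-h(\hat x)$ is

$$
H(y)=y^\top Gy+\tfrac12\|\mathcal A(\hat xy^\top+y\hat x^\top)\|^2 .
$$

### 6.1 A Local Minimum Where Both Escape Points Fail

Take $W=\operatorname{diag}(2,1,-4)/\sqrt{22}$, so that $\delta=21/23$. Let $M^\star=9e_3e_3^\top$ and $\hat x=2e_1$. Then

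$$
G=L\operatorname{diag}(0,-2,-1),\qquad h(\hat x)=\tfrac92L,\qquad H(y)=L\big(\tfrac{72}{11}y_1^2+2y_2^2+3y_3^2\big).
$$

Thus $\hat x$ is a strict spurious local minimum, with $u_n=e_2$ and $E\hat x=2Le_2$. For $x=(x_1,x_2,0)^\top$ and $\tau=\|x\|^2$,

$$
\frac2Lh(x)=\tau^2+81-\frac{(2x_1^2+x_2^2+36)^2}{22}\ \ge\ \tau^2+81-\frac{(2\tau+36)^2}{22}=9+\frac9{11}(\tau-4)^2 .
$$

Hence $h\ge h(\hat x)$ on this plane, which contains $\check X_\beta$ and $\check X_\gamma$ for all parameters.

Here $\xi=1/2$ for every $l$, so $U_\gamma$ is a half-line. Now replace $(\hat x,M^\star)$ by $(\hat x/4,M^\star/16)$. This preserves $\xi$, strict local minimality, and minimality on the plane. For large $l$ it gives $\omega<1$ and $1<g<2$, so $1\in U_\beta$. This proves Proposition 5.2(1). ∎

### 6.2 A Saddle Point Inside the Window

Take $W=\operatorname{diag}(0,1,-1)/\sqrt6$, so that $\delta=1/5$. Let $M^\star=\operatorname{diag}(5,0,5)$ and $\hat X=[\sqrt5e_1,\ e_2]$. Then $G=L\operatorname{diag}(0,0,-4)$, so $\hat X$ is stationary and $h(\hat X)=10L$. Since $\|\Delta\|^2=26$ and $r_2=30$, condition (W) holds.

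Both $u_nq_r^\top$ and $E\hat X$ are multiples of $[0,\ e_3]$. For any such multiple $X$, the $(1,1)$ entry of $XX^\top-M^\star$ is $-5$. Since $W_{11}=0$ and $\|W\|<1$,

$$
h(X)\ge\tfrac{25}{2}L>h(\hat X).
$$

This proves Proposition 5.2(2). In this example $\xi>1$, so the formulas for $U_\beta$ and $U_\gamma$ are undefined, but the inequality rules out descent for every choice of $t$. ∎

### 6.3 A Local Minimum Covered by Theorem 5.3

Take $W=\sqrt{3/8}\,\operatorname{diag}(1,-1)$, so that $\delta=3/5$. Let $M^\star=5e_2e_2^\top$ and $\hat x=\sqrt3e_1$. Then

$$
G=L\operatorname{diag}(0,-2),\qquad H(y)=L\big(\tfrac{15}{4}y_1^2+y_2^2\big).
$$

So $\hat x$ is a strict spurious local minimum. The jump to $\sqrt3e_2$ lowers $h$ from $8$ to $2$.

## 7 Conclusions

The formal escape theorems of [1] follow from the optimality conditions of (P1), without lifting. The same proof shows that they certify escape from no local minimum, and the informal multi-step statement is false. These findings concern the guarantees only, and do not contradict the experiments in [1]. Theorem 5.3 gives a regime in which the $\beta$-type jump provably works. We have not optimized its constant $3/5$, and we claim no analogue in higher rank.

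## Appendix A: Additional Details of Section 5

### A.1 Proof of Theorem 5.3

This appendix is not used in the proof of Theorem 5.1.

**Normalization.** Multiply $\mathcal A$ by $\sqrt{5/8}$. This rescales $h$ and gives

$$
\tfrac14\|M\|^2\le\|\mathcal A(M)\|^2\le\|M\|^2
$$

for symmetric $M$ of rank at most $3$. Write $M^\star=zz^\top$, $v=\hat x/\|\hat x\|$ and $u=u_n$. Decompose

$$
z=av+bu+cw,
$$

where $w$ is a unit vector orthogonal to $u$ and $v$. If $c=0$, take $w=0$ instead.

Since $z^\top Gz<0$ and $Gv=0$, we have $b^2+c^2>0$. Scaling $z$ and $\hat x$ by a common factor, we may assume $b^2+c^2=1$. Put

$$
s=\|\hat x\|^2,\qquad \mu=-\lambda_n,\qquad \nu=-w^\top Gw,\qquad d=s-\mu .
$$

Then $\mu>0$ and $\nu\le\mu$. The first inequality in (2) gives $d\ge0$.

Let $\mathcal S$ be the space of symmetric matrices with range in $\operatorname{span}\{v,u,w\}$. On $\mathcal S$, the form $B(M,N)=\langle M,N\rangle-\langle\mathcal A(M),\mathcal A(N)\rangle$ satisfies

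$$
0\le B(M,M)\le\tfrac34\|M\|^2 .
$$

Because $Gv=0$ and $Gu=-\mu u$, the orthogonal projection of $G$ onto $\mathcal S$ is $G_0=-\mu uu^\top-\nu ww^\top$. Set $R=\Delta-G_0$ and $T=B(\Delta,\Delta)$. Then $B(\Delta,M)=\langle R,M\rangle$ for all $M\in\mathcal S$.

**Two bounds on $T$.** By Cauchy–Schwarz, $\|R\|^4=B(\Delta,R)^2\le\frac34T\|R\|^2$. Hence $\langle R,G_0\rangle=T-\|R\|^2\ge T/4$, that is,

$$
T\le4\big(\mu b^2+\nu c^2-\mu^2-\nu^2\big). \tag{4}
$$

An inequality of this type appears in [6, Theorem 5]. In the other direction, use $\mu b^2+\nu c^2\le\mu\le s$ and $(s-a^2)^2\ge s-a^2-\frac14$ to obtain

$$
T=(s-a^2)^2+2a^2+1-(\mu b^2+\nu c^2)\ \ge\ \tfrac34+a^2 . \tag{5}
$$

**Alignment of $u$ with the ground truth.** If $b^2\le c^2$, then $\mu b^2+\nu c^2\le(\mu+\nu)/2$. By (4),

$$
T\le(2\mu-4\mu^2)+(2\nu-4\nu^2)\le\tfrac12,
$$

which contradicts (5). So $c^2<b^2$. Maximizing the right side of (4) over $\mu$ and $\nu$ now gives $T\le b^4+c^4\le b^2$. With (5), this yields

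$$
b^2-a^2\ge\tfrac34 .
$$

**Descent.** Let $D=vv^\top-uu^\top$. Then

$$
B(\Delta,D)=\langle R,D\rangle=d+b^2-a^2\ge\tfrac34(1+d),
$$

so Cauchy–Schwarz gives

$$
T\,B(D,D)\ge\tfrac9{16}(1+d)^2 .
$$

By (4), $0<T\le4\mu(1-\mu)$, and in particular $\mu<1$. Since $4\mu d\le(\mu+d)^2=s^2$,

$$
T\cdot\frac{2d}{s}\ \le\ 2s(1-\mu)\ \le\ \tfrac12(s+1-\mu)^2=\tfrac12(1+d)^2 .
$$

Comparing the last two displays gives $B(D,D)>2d/s$. Finally, (1) and $\|\mathcal A(D)\|^2=2-B(D,D)$ give

$$
2\big[h(\sqrt s\,u)-h(\hat x)\big]=-2s\mu+s^2\|\mathcal A(D)\|^2=2sd-s^2B(D,D)<0 . \qquad ∎
$$
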